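\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PW}{\textsc{Possible Winner}}
\newcommand{\EP}[3]{\begin{center}{\small
\begin{tabularx}{0.95\columnwidth}{lX}
\toprule \multicolumn{2}{c}{\textsc{#1}}\\ \midrule
\textbf{Given:} & #2\\ \textbf{Question:} & #3\\ \bottomrule
\end{tabularx}}\end{center}}

\title{Which Partial Votes Make the Possible Winner Problem Hard for the
Scoring Rule $(2,1,\dots,1,0)$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baumeister and Rothe completed the classification of \PW{} for pure
scoring rules, with unweighted votes and an unbounded number of
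candidates, by proving it $\np$-complete for the rule $(2,1,\dots,1,0)$.
We ask which kinds of partial votes cause this hardness. We answer the
question for every class of partial orders that contains the linear orders
and is closed under renaming and deleting candidates. The problem is in
$\p$ if the orders in the class that have an isolated candidate have only
boundedly many candidates that are neither maximal nor minimal. Otherwise
it is $\np$-complete. In particular, it is in $\p$ for semiorders. We also
show that all the other hard cases of the classification remain
$\np$-complete for semiorders.
\end{abstract}

\section{Introduction}

Voters often leave some pairs of candidates uncompared, and they do so for
different reasons. One member of a hiring committee may have missed an
interview and thus be unable to compare that applicant with anybody.
Another may have graded all applicants, but be unwilling to distinguish
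between two whose grades are close. The second kind of vote is a
\emph{semiorder}, the classical model of imperfect discrimination due to
Luce~\cite{luce}. In either situation one can ask whether a given
candidate wins for some completion of the votes. This is the \PW{} problem
of Konczak and Lang~\cite{kl}; see also Xia and Conitzer~\cite{xc}.

For arbitrary partial votes, the complexity of this problem is known for
all pure scoring rules. It is in $\p$ for plurality and veto and
$\np$-complete otherwise. Betzler and Dorn~\cite{bd} proved this for all
rules but $(2,1,\dots,1,0)$, and Baumeister and Rothe~\cite{br} settled
that rule. The latter proof depends on votes of a peculiar shape: one
candidate is compared with nobody, while nearly all others can be neither
first nor last. Are such votes necessary? More generally, for which kinds
of partial votes is this rule hard?

Some individual answers are known. Kenig~\cite{kenig} gave a
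polynomial-time algorithm for weak orders (partitioned preferences). Dey
and Misra~\cite{dm} gave one for votes with fewer than $m-1$ undetermined
pairs, where $m$ is the number of candidates, and showed that $m-1$ such
pairs suffice for hardness. Chakraborty and Kolaitis~\cite{ck} proved
hardness for partial chains. Both algorithms use network flows, and they
apply because no rival of the designated candidate needs to be considered
for both the first and the last position of a vote. This fails already for
the semiorder on $\{x,y,z\}$ whose only comparison is $x\succ z$, where a
flow may put $y$ both first and last.

We prove a dichotomy in the spirit of Schaefer~\cite{schaefer}, in which
the rule is fixed and the admissible votes vary. It covers every class of
partial orders that contains the linear orders and is closed under
renaming and deleting candidates. Call a candidate \emph{inner} in a vote
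if it is neither maximal nor minimal. \PW{} for $(2,1,\dots,1,0)$ is in
$\p$ if the members of the class that have an isolated candidate have a
bounded number of inner candidates, and it is $\np$-complete otherwise
(Theorem~\ref{thm:dichotomy}). The results just mentioned for this rule
are special cases. The main work is the algorithm, which allows any number
of votes with isolated candidates and any number of isolated candidates
per vote.

Semiorders fall on the easy side. In Theorem~\ref{thm:rules} we classify
all pure scoring rules on all classes as above that contain the
semiorders. On semiorders themselves, the easy rules are plurality, veto,
and $(2,1,\dots,1,0)$. So, unless $\p=\np$, the last rule to be classified
is the only one whose complexity changes when votes are semiorders.

\section{Definitions and Notation}

Let $C$ be a set of $m\geq2$ candidates. A \emph{partial vote} is a strict
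partial order $\succ$ on~$C$, and an \emph{extension} of it is a linear
order containing it. Votes are unweighted. A \emph{scoring rule} provides,
in time polynomial in~$m$, integers $\alpha_1\geq\dots\geq\alpha_m$ with
$\alpha_1>\alpha_m$. A linear vote gives $\alpha_j$ points to its $j$th
candidate, and the candidates with the most points win. We call the
numbers $\delta_j=\alpha_j-\alpha_{j+1}$ the \emph{gaps}. The rule is
\emph{pure} if each of its vectors arises from the next one by deleting an
entry.

\EP{Possible Winner}
{A candidate set $C$, a list $V$ of partial votes over $C$, and $c\in C$.}
{Can the votes in $V$ be extended so that $c$ wins?}

All our results also hold when $c$ is required to be the unique winner. We
identify two rules if, for all large~$m$, their vectors differ only by a
positive factor and an additive constant. This does not affect the
complexity, since for bounded $m$ all attainable score vectors can be
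listed in polynomial time.

A candidate is \emph{isolated} in a vote if it is both maximal and
minimal, and \emph{inner} if it is neither. A \emph{ballot format} is a
class $\F$ of finite partial orders that contains all linear orders and is
closed under isomorphism and induced suborders. Define
\[
\iota(\F)=\sup\{\text{number of inner candidates of }v \mid
v\in\F\text{ has an isolated candidate}\}.
\]
In \PW{} \emph{on} $\F$, all votes are promised to belong to~$\F$. If $\F$
can be recognized in polynomial time, this is an ordinary decision
problem.

We write $\mathbf{k}+\mathbf{l}$ for the disjoint union of two chains with
$k$ and $l$ elements. A vote is a \emph{semiorder} if there is a function
$f\colon C\to\mathbb{R}$ with $a\succ b\iff f(a)>f(b)+1$. Equivalently, it
has no induced $\mathbf{2}+\mathbf{2}$ and no induced
$\mathbf{3}+\mathbf{1}$~\cite{ss}. An isolated and an inner candidate
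together yield an induced $\mathbf{3}+\mathbf{1}$, so the semiorders have
$\iota=0$.

\section{A Dichotomy Result for Ballot Formats}

We first work towards Theorem~\ref{thm:alg}, which gives the algorithm.
Fix an integer $t\geq0$ and assume that every vote with an isolated
candidate has at most $t$ inner candidates. ``Bounded'' means bounded by a
function of~$t$, and the degrees of polynomials may depend on~$t$.

The problem is a flow problem, except that no vote may put one candidate
both first and last. We consider a solution that is cheapest for a
suitable cost function. For some votes this side constraint turns out not
to be binding. Each of the other votes yields a small separator in the
residual graph of the solution, and we use dynamic programming along these
separators. For the standard facts on flows, see~\cite{amo}.

\subsection{Tokens and Pairs}

A \emph{token} is either positive or negative and has a nonempty set of
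\emph{options} in~$C$. Given demands $\beta\colon C\to\mathbb{Z}$, a
\emph{placement} puts each token on one of its options so that, at each
$x\in C$, the number of positive tokens minus the number of negative
tokens is~$\beta(x)$. Finding a placement is a transportation problem, and
so is finding a cheapest one when each option of each token has a cost.
Both take polynomial time.

\EP{Paired Placement}
{A set $C$ with demands and a list of tokens, some of which are grouped
into disjoint \emph{pairs}. Each pair $u$ has a positive token with option
set $T_u$ and a negative token with option set $B_u$, where
$|C-(T_u\cup B_u)|\leq t$.}
{Is there a placement that \emph{separates} every pair, i.e., puts its two
tokens on different candidates?}

We call such a placement \emph{proper}.

\begin{lemma}\label{lem:reduce}
Under the above assumption, \PW{} for $(2,1,\dots,1,0)$ reduces to
polynomially many instances of \textsc{Paired Placement}.
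\end{lemma}

\begin{proof}
Use the equivalent vector $(1,0,\dots,0,-1)$. A vote has an extension with
$a$ first and $b$ last exactly if $a$ is maximal, $b$ is minimal, and
$a\neq b$. Represent it by a positive token whose options are its maximal
candidates and a negative token whose options are its minimal candidates.
Pair these tokens if the vote has an isolated candidate.

Try each score $s$ of $c$ with $|s|\leq|V|$. Set $\beta(c)=s$ and
$\beta(x)=s$ for $x\neq c$ (or $\beta(x)=s-1$ in the unique-winner case).
Discard $s$ if $\sum_x\beta(x)<0$. Otherwise add $\sum_x\beta(x)$ unpaired
positive tokens with option set $C-\{c\}$ to take up the slack.
\end{proof}

For a pair $u$, let
\[
I_u=T_u\cap B_u,\quad T_u^\circ=T_u-B_u,\quad B_u^\circ=B_u-T_u,\quad
D_u=C-(T_u^\circ\cup B_u^\circ).
\]
The \emph{residual graph} of a placement has vertex set~$C$. It has an arc
$x\to y$ for each positive token on $x$ with option $y\neq x$, and an arc
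$x\to y$ for each negative token on $y$ with option $x\neq y$.
\emph{Executing} the arc moves that token, which transfers one unit from
$x$ to~$y$. Arcs of different tokens are distinct. A step $x\to x$ in the
description of a walk is to be omitted.

The arcs of a positive token share their tail, and those of a negative
token share their head. So a simple path or cycle has at most one arc per
token and can be executed. The arcs leading from one placement to another
form a \emph{balanced} set (indegrees equal outdegrees), which decomposes
into simple cycles. Negating all signs and demands exchanges $T_u$ with
$B_u$ and reverses all arcs; this is what we mean by \emph{symmetry}.

Let the positive and negative tokens of $u$ be on $a$ and $b\neq a$. The
\emph{collapse} of $u$ at $z\in I_u$ is the path $a\to z\to b$ that brings
both tokens to~$z$. It is a single arc if $z\in\{a,b\}$. Executing a
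simple path or cycle leaves $u$ separated if and only if it contains no
collapse of~$u$. If it does contain one, it has no other arc of~$u$.

Call $u$ \emph{wide} if $|I_u|\geq t+3$ and \emph{narrow} otherwise.

\begin{lemma}\label{lem:wide}
A proper placement exists if and only if some placement separates all
narrow pairs and each wide pair is separated by some placement.
\end{lemma}

\begin{proof}
Only sufficiency needs proof. A \emph{split} of a pair $w$ is a partition
of $T_w\cup B_w$ into $T^+\subseteq T_w$ and $B^+\subseteq B_w$. A
placement \emph{obeys} it if the positive token of $w$ is in $T^+$ and the
negative one is in~$B^+$. Every placement separating $w$ obeys some split.

\emph{Claim.} Let $\pi$ be a placement that does not separate~$w$, and let
$\pi'$ be a placement obeying a split of~$w$. Then some placement obeys
this split and separates all wide pairs that $\pi$ separates.

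To see this, take the arcs that move the tokens outside $w$ from $\pi$
to~$\pi'$. They are balanced except for one surplus outgoing arc in $T^+$
and one surplus incoming arc in~$B^+$. Hence the residual graph of $\pi$
has a simple path from $T^+$ to $B^+$ that uses no token of $w$ and has no
interior vertex in $T^+\cup B^+$. Choose one with the fewest collapses of
wide pairs separated by~$\pi$.

Suppose it contains such a collapse, of a pair $u$ from $a$ to~$b$. As $u$
is wide, some $y\in I_u-\{a,b\}$ lies in $T^+\cup B^+$. If $y\in B^+$,
follow the path up to $a$ and finish with the arc $a\to y$ of~$u$. If
$y\in T^+$, start with the arc $y\to b$ of $u$ and follow the path
from~$b$. Either way we get an admissible path with fewer collapses. So
there is no such collapse. Execute the path, and put the positive token of
$w$ on its first vertex and the negative one on its last vertex. This
proves the claim.

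Repeated use of the claim gives a placement separating all wide pairs. Now
let $\pi'$ separate all narrow pairs. While the current placement fails to
separate a narrow pair~$w$, apply the claim with a split obeyed by~$\pi'$,
and permanently restrict the options of $w$ to this split. Since $\pi'$
remains a placement, we can continue until all pairs are separated.
\end{proof}

The condition on a wide pair can be tested by trying all locations of its
two tokens. We may then regard these tokens as unpaired. So from now on
all pairs are narrow, and $|D_u|\leq d:=2t+2$.

\subsection{The Cheapest Proper Placement}

Identify the pairs with the integers $1,2,\dots$. A token of a pair $u$ is
\emph{exposed} if it is placed in~$I_u$; unpaired tokens are never
exposed. Let $\psi$ assign distinct powers of two to the elements of
$\{+,-\}\times C$. Placing a token of sign $s$ on $x$ has a cost with
three components:
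\begin{enumerate}
\item its \emph{exposure}, which is $1$ if it is exposed and $0$
  otherwise;
\item $u\cdot\psi(s,x)$ if it is an exposed token of the pair $u$, and $0$
  otherwise;
\item a power of two used for no other combination of token and option.
\end{enumerate}
Costs are added componentwise and compared lexicographically. They can be
simulated by integers of polynomial length. By the third component,
different ways to place a set of tokens have different costs. The cost and
the exposure of an arc are the changes caused by executing it. For walks
and multisets of arcs they are summed.

In this subsection we assume that a proper placement exists. Let $\sigma$
be the cheapest one and $G$ its residual graph. Let $a_u$ and $b_u$ be the
locations of the positive and the negative token of $u$ in~$\sigma$, and
let $\varepsilon_u$ be the number of these two tokens that are exposed.
Every collapse of $u$ has exposure $2-\varepsilon_u$. An arc is
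\emph{risky} if it moves a token of some pair $u$ to an element of~$I_u$,
and \emph{safe} otherwise. Safe arcs have exposure at most~$0$, and
collapses consist of risky arcs.

Call a pair $u$ \emph{loose} if one of the following holds, and
\emph{critical} otherwise.
\begin{description}
\item[(L1)] Some walk from $a_u$ to $b_u$ has exposure less than
  $2-\varepsilon_u$ and has at most one risky step. This step, if present,
  moves a token of $u$ and is not a collapse.
\item[(L2)] The risky arcs of positive tokens from $T_u^\circ$ to
  $B_u^\circ$ have at least $4d+3$ different heads.
\item[(L3)] The risky arcs of negative tokens from $T_u^\circ$ to
  $B_u^\circ$ have at least $4d+3$ different tails.
\end{description}
A safe arc $x\to y$ from $T_u^\circ$ to $B_u^\circ$ implies (L1): use the
tokens of $u$ to form the walk $a_u\to x\to y\to b_u$.

A digraph of maximum outdegree $\Delta$ is $(2\Delta+1)$-colorable, since
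each of its subgraphs has a vertex of total degree at most $2\Delta$. This
gives the following fact.
\begin{description}
\item[(F)] If $z_1,\dots,z_r$ are distinct and $F_1,\dots,F_r$ are sets of
  size at most~$\Delta$, then there are at least $r/(2\Delta+1)$ indices
  such that $z_i\notin F_j$ for any two different ones $i,j$.
\end{description}

\begin{lemma}\label{lem:cycle}
Every simple cycle of negative cost in $G$ contains a collapse of a
critical pair.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a counterexample with the fewest risky arcs and, subject
to this, the fewest collapses. Any balanced multiset of arcs of negative
cost contains a negative simple cycle. So it suffices to \emph{improve}
$\Gamma$, that is, to find a balanced multiset of smaller exposure that
contains no new collapse and has either fewer risky arcs, or equally many
risky arcs and fewer collapses.

By the optimality of~$\sigma$, the cycle $\Gamma$ contains a collapse of
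some pair~$u$, and $u$ is loose. If (L1) holds, replacing this collapse by
the walk from (L1) improves~$\Gamma$. So assume that (L1) fails and, by
symmetry, that (L2) holds. There are distinct
$z_1,\dots,z_{4d+3}\in B_u^\circ$ and pairs $u_i\neq u$ with
$z_i\in I_{u_i}$ and $a_{u_i}\in T_u^\circ$. No safe arc leads from
$T_u^\circ$ to $B_u^\circ$, so $z_i\notin T_{u_j}^\circ$ for all $i,j$.
By (F), applied to the sets $D_{u_i}$, any $2d+2$ indices include two with
\begin{equation}\label{eq:mutual}
z_i\in B_{u_j}^\circ\quad\text{and}\quad z_j\in B_{u_i}^\circ .
\end{equation}

At most $2d+1$ indices have $b_{u_i}=z_i$. Otherwise two of them satisfy
(\ref{eq:mutual}), and exchanging their negative tokens gives a proper
placement of smaller exposure than~$\sigma$.

Also, for at most $2d+1$ indices does $\Gamma$ contain the arc
$z_i\to b_{u_i}$ of the negative token of~$u_i$. Otherwise two of them
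satisfy (\ref{eq:mutual}). Replacing their arcs by the safe arcs
$z_j\to b_{u_i}$ and $z_i\to b_{u_j}$ then improves~$\Gamma$.

Take an index $i$ of neither kind, and replace the collapse of $u$ by
\[
a_u\to a_{u_i}\to z_i\to b_u .
\]
The outer steps are safe arcs of~$u$, and the middle step moves the
positive token of~$u_i$. This walk has one risky arc and exposure at most
$1-\varepsilon_u$. A new collapse could only be that of $u_i$ at~$z_i$,
which the choice of $i$ excludes. So we have improved~$\Gamma$.
\end{proof}

There may be many critical pairs. However, those with nearly the same
options can collapse at only a few candidates.

\begin{lemma}\label{lem:few}
Let $H\subseteq C$, and let $U$ be a set of critical pairs with
$B_u\subseteq H$ and $|H-B_u^\circ|\leq\Delta$ for all $u\in U$. Then
$|\bigcup_{u\in U}I_u|\leq(2\Delta+1)(\Delta+1)$. The same holds with
$T_u,T_u^\circ$ in place of $B_u,B_u^\circ$.
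\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first statement. If it fails, (F)
gives pairs $u_1,\dots,u_{\Delta+2}\in U$ and candidates $z_i\in I_{u_i}$
with $z_i\in B_{u_j}^\circ$ for all $i\neq j$. Abbreviate
$a_{u_i},b_{u_i}$ by $a_i,b_i$.

We claim that $b_j\notin B_{u_i}^\circ$ for $i\neq j$. Suppose otherwise.
If $b_i=z_i$, exchanging the negative tokens of $u_i$ and $u_j$ gives a
cheaper proper placement. If $b_i\neq z_i$, consider the walk
$a_i\to z_i\to b_j\to b_i$ in which the middle step moves the negative
token of $u_j$ and the other steps belong to~$u_i$. Its exposure is at
most $1-\varepsilon_{u_i}$, so it shows (L1) for~$u_i$. Both cases are
contradictions.

Thus $b_2,\dots,b_{\Delta+2}$ lie in $H-B_{u_1}^\circ$, and two of them
are equal, say $b_i=b_j=b$. By the claim, $b\in I_{u_i}\cap I_{u_j}$. In
particular $z_i\neq b$, and the arc $z_i\to b$ of the negative token of
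$u_j$ is safe and has exposure~$-1$. The walk $a_i\to z_i\to b$ has
exposure $1-\varepsilon_{u_i}$, so again $u_i$ is loose.
\end{proof}

A \emph{guard} at a candidate $z$ is a set $\Pi$ of pairs. To
\emph{impose} it means that, for every pair $u$ with $z\in I_u$, we forbid
$z$ to the negative token if $u\in\Pi$ and to the positive token
otherwise. Then no pair can have both tokens on~$z$. The guard is
\emph{valid} if $\sigma$ respects these restrictions. There are
exponentially many guards, but we need to try only a few. The proof
combines sunflowers~\cite{er} with the idea, known from sample
compression~\cite{fw}, of describing a set by the mistakes of a predictor.

\begin{lemma}\label{lem:guard}
For each $z\in C$ one can compute in polynomial time, without
knowing~$\sigma$, a list $\mathcal{G}_z$ of guards at $z$ that includes a
valid one.
\end{lemma}

\begin{proof}
Consider only pairs with $z\in I_u$. Let $P=\{u\mid a_u=z\}$ and
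$Q=\{u\mid b_u=z\}$. We need a set that contains $P$ and avoids~$Q$. List
the empty guard and all guards $\{u\mid |T_u^\circ|\leq r\}$. If none of
them is valid, there are $u'\in P$ and $u''\in Q$ with
$|T_{u''}^\circ|\leq|T_{u'}^\circ|$.

Let $S=\bigcup_{u\in P}T_u^\circ$. Then $S\cap B_u^\circ=\emptyset$ for
all $u\in Q$. Otherwise a positive and a negative token could move
together from $z$ to a candidate where neither is exposed, giving a
cheaper proper placement. Hence
$|S|\leq|T_{u''}^\circ|+d\leq|T_{u'}^\circ|+d$. So $S$ consists of
$T_{u'}^\circ$ and at most $d$ further candidates, and we can try all
possibilities for it.

Pairs with $T_u^\circ\not\subseteq S$ are not in~$P$, and we leave them
out of the guard. Among the others, those with
$B_u^\circ\cap S\neq\emptyset$ are not in~$Q$, and we put them in. Call
the remaining pairs \emph{aligned}. They satisfy $T_u^\circ=S-D_u$ and
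$B_u^\circ=(C-S)-D_u$.

A set of aligned pairs is a \emph{sunflower} with kernel $K$ if all their
sets $D_u$ contain~$K$, the \emph{petals} $D_u-K$ are pairwise disjoint,
and they agree on the set $I_u\cap K$ and on the numbers $|I_u\cap S|$ and
$|I_u-S|$. Let $\kappa=10(2d+3)$.

\emph{Claim.} No sunflower $u_1<\dots<u_\kappa$ alternates between $P$
and~$Q$.

Suppose one does. Then $z\in K$. For each member~$u$, let $o_u$ be the
location of its token that is not on~$z$.

First, no member $u\in Q$ has $o_u\in I_u-(K\cup S)$. Otherwise every
member $w$ has some $y_w\in I_w-(K\cup S)$, and $y_w\in B_{w'}^\circ$ for
all other members~$w'$. If $y_w\neq o_w$ for some member $w\in P$, move
the positive token of $w$ and the negative token of $u$ from $z$ to~$y_w$.
If $y_w=o_w$ for all members in~$P$, exchange the negative tokens of two
of them. Both operations give a cheaper proper placement. This and the
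symmetric argument show that, for each member~$u$,
\begin{equation}\label{eq:sides}
o_u\in(I_u\cap K)\cup(S-K)\ \text{ if }u\in Q,\qquad
o_u\in(I_u\cap K)\cup(C-(S\cup K))\ \text{ if }u\in P.
\end{equation}

Next, divide the sequence into groups of two consecutive members. Let a
group point to another if some $o_u$ of the first lies in a petal of the
second. This digraph has outdegree at most two, so it has $2d+3$ pairwise
nonadjacent groups. Pick one member from each, alternately from $P$
and~$Q$. In this subsequence, no $o_u$ lies in the petal of another
member.

Let $u<w$ be consecutive in the subsequence. By (\ref{eq:sides}) they can
trade locations: $u$ takes $(a_w,b_w)$ and $w$ takes $(a_u,b_u)$. The
result is proper. Tokens in $K$ are exposed before and after the trade,
and those outside $K$ are not exposed after it. By optimality, the latter
were not exposed before it either. Let $\psi_u$ be the sum of $\psi$ over
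the exposed tokens of $u$ in~$\sigma$. The trade keeps the exposure and
changes the second cost component by $(w-u)(\psi_u-\psi_w)$. Since exactly
one of $\psi_u,\psi_w$ includes the term $\psi(+,z)$, they differ, and
optimality gives $\psi_u>\psi_w$. So the subsequence has $2d+3$ different
values~$\psi_u$. But $\psi_u$ is determined by whether $u\in P$ and by
which element of~$K$, if any, equals~$o_u$. This allows only $2(d+1)$
values, and the claim follows.

Now let $M$ be any set of aligned pairs. We use it to decide which aligned
pairs go into the guard. We maintain a forest whose nodes each have a
kernel $K$ and an initially empty list. There is one root, with empty
kernel, for each value of $(|I_u\cap S|,|I_u-S|)$. Process the aligned
pairs in increasing order, starting each pair $u$ at its root.
\begin{enumerate}
\item While $D_u-K$ meets $D_w-K$ for some $w$ in the list of the current
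  node, take the first such common candidate $x$ in a fixed order of~$C$.
  Pass to the child labeled by $x$ and the truth value of $x\in I_u$,
  creating it with kernel $K\cup\{x\}$ if necessary.
\item If $u\in M$, append $u$ to the list of the node reached. Then put
  $u$ into the guard exactly if this list has odd length.
\end{enumerate}
Consider the set $M$ obtained by declaring, during this process, that
$u\in M$ exactly if $u\in P\cup Q$ and $u$ would otherwise be classified
wrongly. It yields a valid guard. Each list is then a sunflower that
alternates between $P$ and~$Q$, so it has length less than~$\kappa$. There
are at most $(d+1)^2$ roots, each node has at most $2d\kappa$ children,
and the depth is at most~$d$. Hence $|M|\leq\kappa(d+1)^3(2d\kappa)^d$,
and we can try all sets $M$ up to this size.
\end{proof}

A \emph{sweep} is a sequence of partitions $(L_i,W_i,R_i)$ of~$C$,
$0\leq i\leq k+1$, with
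\[
C=L_0\supseteq L_1\supseteq\dots\supseteq L_{k+1}=\emptyset,\qquad
\emptyset=R_0\subsetneq R_1\subsetneq\dots\subsetneq R_{k+1}=C.
\]
For $0\leq i\leq k$, its $i$th \emph{bag} is $C_i=C-(R_i\cup L_{i+1})$.
Its $i$th \emph{layer} consists of the positive tokens with an option in
$R_{i+1}$ but none in~$R_i$, and the negative tokens with an option in
$L_i$ but none in~$L_{i+1}$. Each token is in exactly one layer. Let
$\omega=9d+4$.

\begin{lemma}\label{lem:sweep}
There is a sweep with the following properties.
\begin{enumerate}
\item For $1\leq i\leq k$, we have $|W_i|\leq\omega(\omega+1)$, and $R_i$
  differs from some $B_u^\circ$ in at most $\omega$ candidates.
\item The placement $\sigma$ puts every token of layer $i$ into~$C_i$.
\item The union $J_i$ of the sets $I_u$, over all critical pairs $u$ with
  both tokens in layer~$i$, has bounded size.
\end{enumerate}
\end{lemma}

\begin{proof}
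For a critical pair~$u$, let $W(u)$ consist of $D_u$, the heads counted in
(L2), and the tails counted in (L3). Then $|W(u)|\leq d+2(4d+2)=\omega$.
Let $R(u)=B_u^\circ-W(u)$, so that
\begin{equation}\label{eq:cover}
C-T_u^\circ\subseteq R(u)\cup W(u).
\end{equation}
All arcs from $T_u^\circ$ to $B_u^\circ$ are risky and thus have an end
in~$W(u)$. So every arc entering $R(u)$ has its tail in~$W(u)$.

Start with $R_0=\emptyset$. Given $R_i$, consider the critical pairs $u$
with $T_u\cap R_i=\emptyset$ and $R(u)\not\subseteq R_i$. If there are
any, let $u_{i+1}$ be one that minimizes $|R(u)|$, and set
$R_{i+1}=R_i\cup R(u_{i+1})$. This set misses $T_{u_{i+1}}$, so it is
not~$C$. If there are none, set $k=i$ and $R_{k+1}=C$. Let $W_i$ be the
set of tails of the arcs entering $R_i$ from outside, and let
$L_i=C-(R_i\cup W_i)$. This is a sweep, and no arc leads from $L_i$
to~$R_i$.

1. As $R_{i-1}$ misses $T_{u_i}$, (\ref{eq:cover}) gives
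$R_i-R(u_i)\subseteq W(u_i)$. So $R_i$ and $B_{u_i}^\circ$ differ only
within $W(u_i)$. Moreover, $R_i$ is the union of at most $\omega+1$ of the
sets $R(u_j)$, namely $R(u_i)$ and one for each further element. The
corresponding sets $W(u_j)$ cover~$W_i$.

2. A positive token of layer $i$ is not in~$R_i$. It has an option in
$R_{i+1}$, so it is not in $L_{i+1}$ either. Negative tokens are
symmetric.

3. Let $u$ be critical with both tokens in layer~$i$. Then
$T_u\subseteq C-R_i$ and $B_u\subseteq R_{i+1}\cup W_{i+1}$. If
$R(u)\subseteq R_i$, then $(C-R_i)-T_u^\circ\subseteq W(u)$ by
(\ref{eq:cover}). Lemma~\ref{lem:few} applies to all these pairs with
$H=C-R_i$ and $\Delta=\omega$. Otherwise $u$ was eligible when $R_{i+1}$
was defined, so $i<k$ and $|B_u^\circ|\geq|R(u)|\geq|R(u_{i+1})|$. The set
$H=R_{i+1}\cup W_{i+1}$ has at most $|R(u_{i+1})|+\omega(\omega+2)$
elements. So Lemma~\ref{lem:few} applies to these pairs with
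$\Delta=\omega(\omega+2)$.
\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{thm:alg}
For each fixed~$t$, \PW{} for $(2,1,\dots,1,0)$ is solvable in polynomial
time if every vote with an isolated candidate has at most $t$ inner
candidates.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reduce} and~\ref{lem:wide}, it suffices to solve
\textsc{Paired Placement} with narrow pairs. Let $N$ be the number of
tokens. A \emph{state} consists of
\begin{itemize}
\item a partition $(L,W,R)$ of $C$ that satisfies property~1 of
  Lemma~\ref{lem:sweep} or equals $(C,\emptyset,\emptyset)$ or
  $(\emptyset,\emptyset,C)$, and
\item for each $z\in W$, an integer $\lambda(z)\in[-N,N]$ and a guard
  $\Pi_z\in\mathcal{G}_z$.
\end{itemize}
There are polynomially many states. The number $\lambda(z)$ stands for the
net contribution of the earlier layers to~$z$.

Consider two states, the second marked by primes, with $L\supseteq L'$,
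$R\subsetneq R'$, and the same guards on $W\cap W'$. They determine a bag
and a layer. Give each $x$ in the bag the demand $\lambda'(x)-\lambda(x)$,
where we set $\lambda(x)=0$ for $x\notin W$ and $\lambda'(x)=\beta(x)$ for
$x\notin W'$. Try every set $J\subseteq C$ within the size bound of
property~3, and every choice of guards from $\mathcal{G}_z$ for
$z\in J-(W\cup W')$. Restrict the options of the layer's tokens to the
bag, impose the guards on $W\cup W'\cup J$, and compute the cheapest
placement of the layer under the original costs. Draw a \emph{transition}
between the two states if, in some trial, this placement exists and
separates all pairs that have both tokens in the layer. Accept if a
sequence of transitions leads from $(C,\emptyset,\emptyset)$ to
$(\emptyset,\emptyset,C)$. All this takes polynomial time.

We claim that the algorithm accepts if and only if a proper placement
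exists.

From left to right, an accepting sequence defines a sweep. Combine the
placements found for its layers. For each candidate $x$ there are
$p\leq q$ with $x\in L_i$ for $i\leq p$, $x\in W_i$ for $p<i\leq q$, and
$x\in R_i$ for $i>q$. So $x$ lies in the bags $C_p,\dots,C_q$, and its
demands there telescope to~$\beta(x)$. Pairs within one layer are
separated by the definition of a transition. If tokens from two different
layers are on~$x$, then $p<q$, and one and the same guard at $x$ was
imposed in all layers $p,\dots,q$. So these tokens do not form a pair, and
the placement is proper.

Conversely, let $\sigma$ be the cheapest proper placement. Take the sweep
of Lemma~\ref{lem:sweep} and one valid guard from each~$\mathcal{G}_z$.
For $z\in W_i$, let $\lambda_i(z)$ be the net contribution to $z$ of the
layers before $i$ in~$\sigma$. This defines a sequence of states. Consider
the trial with $J=J_i$ and the chosen guards between states $i$ and $i+1$.
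By property~2, the restriction of $\sigma$ to layer $i$ is a placement for
this trial. It suffices to show that it is the cheapest one, which is
unique.

If it is not, $G$ has a negative simple cycle that moves only tokens of
layer~$i$, and only to options permitted in this trial. By
Lemma~\ref{lem:cycle}, executing this cycle puts both tokens of some
critical pair on one candidate~$z$. If both are in layer~$i$, then
$z\in J_i$. If only one is, then $z$ also lies in another bag, so
$z\in W_i\cup W_{i+1}$. In either case the valid guard at $z$ was imposed.
It is respected both by the moved tokens and by the unmoved ones, which is
a contradiction. So all the transitions exist.
\end{proof}

\subsection{The Hard Cases}

Our reductions adapt gadgets of Dey and Misra~\cite{dm} and of Chakraborty
and Kolaitis~\cite{ck}. In each of them, $c$ and an auxiliary candidate
$h$ have fixed scores in the partial votes, and we single out a
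\emph{reference extension}. The \emph{margin} of $x$ is the score of $c$
minus that of $x$ in the reference extension. So $c$ wins an extension
exactly if nobody gains more than his or her margin. The following is a
version of a standard lemma; see~\cite{brr} and \cite[Lemma~1]{ck}.

\begin{lemma}\label{lem:margins}
For each $x\notin\{c,h\}$, let an integer combination of the gaps be
given, with coefficients in unary. In polynomial time one can add linear
votes so that these are the margins and $h$ has a positive margin.
\end{lemma}

\begin{proof}
Take the $m$ cyclic shifts of an order in which $h$ immediately
precedes~$x$. Swap these two candidates in the shift that has $h$ in
position $j<m$. In this block all candidates get equal scores, except that
$x$ gets $\delta_j$ more and $h$ gets $\delta_j$ less. The existing score
differences are combinations of the gaps with polynomially bounded
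coefficients. So we can add, for each~$j$, sufficiently many blocks for
$c$ and then the appropriate number for every other $x\neq h$.
\end{proof}

We use the following $\np$-complete problem~\cite{gj}.

\EP{Three-Dimensional Matching}
{Disjoint sets $X,Y,Z$ of size $q$ and a set of triples from
$X\times Y\times Z$.}
{Do some $q$ of the triples cover $X\cup Y\cup Z$?}

\begin{theorem}\label{thm:dichotomy}
Let $\F$ be a ballot format. For the rule $(2,1,\dots,1,0)$, \PW{} on $\F$
is in $\p$ if $\iota(\F)$ is finite, and is $\np$-complete otherwise.
\end{theorem}

\begin{proof}
The first part follows from Theorem~\ref{thm:alg}, and an extension is a
certificate for membership in~$\np$. Let $\iota(\F)=\infty$.

We first show that suitable members of $\F$ can be constructed
efficiently. There are members with an isolated element and arbitrarily
many chains $a_i\succ e_i\succ b_i$ with distinct~$e_i$. Color each $i<j$
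by the relations (above, below, equal, incomparable) between the three
elements of chain $i$ and those of chain~$j$. By Ramsey's theorem there
are arbitrarily large monochromatic families of chains. As there are
finitely many colors, one fixed color has such families of every size~$r$.
The order $O_r\in\F$ induced by such a family and the isolated element is
determined by $r$ and this color, so it can be constructed in time
polynomial in~$r$. It has exactly one isolated element and at least $r$
inner elements.

Given an instance of \textsc{Three-Dimensional Matching}, fix a maximal
element $a$ and a minimal element $b$ of $O_{3q}$, neither of them
isolated. The candidates are $X\cup Y\cup Z\cup\{c,h\}$ and enough dummies
to reach the size of~$O_{3q}$. For each triple $(x,y,z)$ we create a copy
of $O_{3q}$ with $x$ in place of~$a$, with $z$ in place of~$b$, and with
$y$ isolated. Each other maximal or minimal element is played by a dummy,
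the same one in every vote. All remaining candidates are inner. The
reference extension has $x$ first and $y$ last. By
Lemma~\ref{lem:margins}, set the margins to
\[
-1\ \text{ on }X\cup Z,\qquad 2\ \text{ on }Y,\qquad
0\ \text{ on the dummies}.
\]
In the unique-winner case, add one to each margin.

If there is a matching, put $y$ first and $z$ last in the votes of its
triples, and keep the reference extension elsewhere. Then $c$ wins.

Conversely, let $c$ win. A maximal dummy is never last and hence is never
first. Each $x\in X$ must lose a point, so some vote for a triple
$(x,y,z)$ has $y$ first. Choose one such vote for each~$x$. A member of
$Y$ gains two points in such a vote and loses points in no vote. So the
$q$ chosen votes cover $Y$ and exhaust its margins, and in all other votes
the member of $Y$ remains last. Each $z\in Z$ must be last somewhere, so
the chosen votes cover $Z$ as well. Their triples form a matching.
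\end{proof}

\begin{corollary}
Let $O$ be a finite partial order that is not linear. For
$(2,1,\dots,1,0)$, \PW{} on votes with no induced copy of $O$ is in $\p$
if $O$ is $\mathbf{1}+\mathbf{1}$, $\mathbf{2}+\mathbf{1}$, or
$\mathbf{3}+\mathbf{1}$, and is $\np$-complete otherwise.
\end{corollary}

\begin{proof}
In the three listed cases, $\iota=0$. If $O$ is not of the form
$\mathbf{k}+\mathbf{1}$, then all orders of that form are admissible. If
$O=\mathbf{k}+\mathbf{1}$ with $k\geq4$, then all orders with no
four-element chain are admissible. In both cases $\iota=\infty$.
\end{proof}

\begin{theorem}\label{thm:rules}
Let $\F$ be a ballot format containing all semiorders. For a pure scoring
rule, \PW{} on $\F$ is in $\p$ if the rule is plurality or veto, or if it
is $(2,1,\dots,1,0)$ and $\iota(\F)$ is finite. In all other cases it is
$\np$-complete.
\end{theorem}

\begin{proof}
Plurality and veto are in $\p$ for arbitrary partial votes~\cite{bd}, and
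Theorem~\ref{thm:dichotomy} covers $(2,1,\dots,1,0)$. Call a vector
\emph{simple} if it has one of these three forms, up to a positive factor
and an additive constant. Deleting an entry from a simple vector leaves a
simple or constant one. So either all vectors of a pure rule are simple,
or none is from some length on. In the first case the form eventually
stabilizes, because the number of distinct entries never decreases and an
insertion cannot turn plurality into veto, or conversely, for $m\geq3$.

It remains to prove hardness on semiorders in the second case. Each
partial vote below is linear except on a window of at most four
consecutive positions, which holds neither $c$ nor~$h$. The incomparability
graphs of $\mathbf{2}+\mathbf{2}$ and $\mathbf{3}+\mathbf{1}$ are
connected, and no window induces either order. So these votes are
semiorders.

Transform the input into equivalent instances of \textsc{Three-Dimensional
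Matching} and of satisfiability with each literal in at most two
clauses~\cite{tovey}. Choose a polynomially bounded $m$ that is large
enough for all three constructions below and for the vector not to be
simple. Unused candidates are dummies with fixed scores and positive
margins. One of the following cases applies.

\emph{Case 1: There are gaps $0<\delta<\delta'$.} A window of two
incomparable candidates at a gap awards that gap to either one of them.
Introduce a candidate for each literal and each clause. For each variable,
one vote awards $\delta'$ to one of its two literals. For each occurrence
of a literal in a clause, one vote awards $\delta$ to the literal or to
the clause. Set the margins so that a literal may be awarded at most
$\max(\delta',2\delta)$ in total, and a clause of size $s$ at most
$(s-1)\delta$. In the unique-winner case, use the strict bounds
$\delta+\delta'$ and $s\delta$. Then $c$ wins exactly if each clause
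passes some $\delta$ to one of its literals and no literal receives both
$\delta$ and~$\delta'$. Reading the recipients of $\delta'$ as the false
literals, this is possible exactly if the formula is satisfiable.

\emph{Case 2: Two consecutive gaps equal $\delta>0$.} For each triple
$(x,y,z)$, fill the corresponding three positions with $x,y,z$, the only
comparison among them being $x\succ z$. The proof of
Theorem~\ref{thm:dichotomy} applies with the margins on $X\cup Y\cup Z$
multiplied by~$\delta$, and with ``first'' and ``last'' referring to the
window.

\emph{Case 3: $\delta_j=\delta>0$ and $\delta_{j-1}=\delta_{j+1}=0$ for
some $2\leq j\leq m-2$.} Add a candidate~$g$. For each triple, fill
positions $j-1,\dots,j+2$ with $x,y,z,g$, the only comparison among them
being $x\succ y$. The upper two positions go to $\{x,y\}$, $\{x,z\}$,
$\{x,g\}$, or $\{z,g\}$; the reference is $\{x,y\}$. Set the margins to
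$-\delta$ on $X\cup Y$, to $\delta$ on~$Z$, and to $q\delta$ on~$g$,
adding $\delta$ to each in the unique-winner case. Choosing $\{z,g\}$ for
the triples of a matching makes $c$ win. Conversely, if $c$ wins, each
$x\in X$ has a vote that chooses $\{z,g\}$. These $q$ votes cover $Z$ and
exhaust the margins of $Z$ and~$g$. So all other votes choose $\{x,y\}$.
Since each $y\in Y$ must lose points, the $q$ votes cover $Y$ as well.
\end{proof}

\section{Conclusions and Future Research}

We have determined the complexity of \PW{} for $(2,1,\dots,1,0)$ on every
ballot format. The votes in the reduction of Baumeister and Rothe combine
an isolated candidate with many inner ones. Unless $\p=\np$, this
combination is both necessary and sufficient for a format to be hard. It
never occurs in a semiorder, whereas all the other hard pure scoring rules
remain hard on semiorders.

Our algorithm establishes the classification but is not practical, as the
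degree of its running time is large and grows with~$t$. We do not know
whether the problem is fixed-parameter tractable with respect to~$t$. It
would also be interesting to classify all ballot formats for other rules.
A natural next case is $2$-approval, which is easy on weak
orders~\cite{kenig} and, by Theorem~\ref{thm:rules}, hard on semiorders.

\end{document}
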